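# Implicit Regularization in Deep Tensor Factorization: From Polynomial Growth to Low-Rank Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Hariz et al. (2022) showed that the blocks of a balanced deep CP factorization obey a growth law whose exponent increases with depth. The law suggests a bias towards low rank, but it does not determine what is learned. We determine this for the completion of incoherent $d\times\dots\times d$ tensors of order $N\ge3$ and fixed rank $m$, from $d^{N-1+\epsilon}$ random entries. We allow any depth and any polynomial number $R\ge m$ of blocks. With high probability, gradient flow from a Gaussian initialization of small scale $\alpha$ activates exactly $m$ blocks, one at a time and at explicit times. The error on the whole tensor then falls to $O(R\alpha^L)$, where $L$ is the order plus the total depth. As $\alpha\to0$, the limit of the flow tends to the ground truth. We also prove a version of the growth law that needs neither balanced nor rank-one initial weights.

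## 1 Introduction

An overparameterized model can fit its training data in many ways, and the optimization algorithm decides which fit is returned. Matrix factorization is the best understood example. There, small initialization leads to incremental learning of low-rank solutions (Arora et al., 2019; Li et al., 2021), and this has been turned into recovery guarantees (Stöger & Soltanolkotabi, 2021).

For Canonical-Polyadic (CP) tensor factorization the theory is less complete. Razin et al. (2021) derived a differential equation for the norm of each block, and Hariz et al. (2022) extended it to deep factorizations. These equations contain a coefficient that depends on the unknown trajectory. They do not say how many blocks grow, or whether the missing entries are recovered. Entire trajectories have been described for shallow models with fully observed orthogonal targets (Ge et al., 2021; Yarotsky et al., 2026). In that setting only one tensor has zero loss, so the algorithm has no solution to select.

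This paper makes the following contributions:

- We prove the growth law of deep CP factorization for arbitrary small initial weights, and show that its alignment factor disappears once a block has grown (Theorem 3.1).
- We follow gradient flow through all stages of a completion problem, at any depth. We identify which blocks grow and when, and prove that the ground truth is recovered (Theorem 3.4).
- We deduce recovery from a fraction $d^{-1+\epsilon}$ of the entries, even when the model can represent every tensor (Corollary 3.5).

To our knowledge, this is the first recovery guarantee for tensor completion by an overparameterized CP factorization trained from random initialization, even at depth zero.

## 2 Problem Setup and Background

**Notation and terminology.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\hat v=v/\|v\|$, and $[m]=\{1,\dots,m\}$. For a unit vector $v$, let $\Pi_v=I-vv^\top$. The operator norm of a matrix or tensor is
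$$\|\mathcal E\|_{\rm op}=\max\{\langle\mathcal E,v^1\otimes\dots\otimes v^N\rangle:\ \|v^n\|=1\}.$$
The symbol $O_{\rm op}(x)$ denotes a tensor of operator norm $O(x)$.

**Overparameterized deep CP factorization.** The model of Hariz et al. (2022) is
$$\mathcal W=\sum_{r=1}^R\mathcal X_r,\qquad \mathcal X_r=f(\theta_r)=\bigotimes_{n=1}^N u_r^n,\qquad u_r^n=A_1^{n,r}\cdots A_{k_n}^{n,r}w_r^n,$$
with $A_i^{n,r}\in\mathbb R^{d_n\times d_n}$, $w_r^n\in\mathbb R^{d_n}$ and $k_n\ge0$. We call $\mathcal X_r$ a *block*. Its parameter $\theta_r$ consists of its matrices and vectors, which we call *layers*. We write $|\theta_r|$ for the largest operator norm of a layer, and set
$$\rho_r=\|w_r^1\|,\qquad \ell_n=k_n+1,\qquad L=\sum_n\ell_n=N+k_1+\dots+k_N .$$
Gradient flow on a loss $\mathcal L$ with locally Lipschitz gradient reads
$$\dot\theta_r=\nabla_\theta\langle\mathcal G(t),f(\theta)\rangle\big|_{\theta=\theta_r},\qquad \mathcal G(t)=-\nabla\mathcal L(\mathcal W(t)).\tag{1}$$

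Fix a block and a mode, and drop their indices. Put $A_\ell=w$, $P_i=A_1\cdots A_{i-1}$ and $y_i=A_{i+1}\cdots A_\ell$, so that $P_1=I$, $y_\ell=1$ and $y_0=u$. Let $g$ be the contraction of $\mathcal G$ with the factors $u^{n'}$ of the other modes. Then (1) gives
$$\dot A_i=P_i^\top g\,y_i^\top,\qquad \dot u=Mg,\qquad M=\sum_{i=1}^{\ell}\|y_i\|^2P_iP_i^\top,\qquad \frac{d}{dt}\|w\|^2=2\langle\mathcal G,\mathcal X\rangle.\tag{2}$$

In tensor completion we observe a tensor $\mathcal A$ on an index set $\Omega$ with sampling rate $p$. Let $\mathsf P$ be entrywise multiplication by $p^{-1}\mathbf 1_\Omega$. We use the square loss
$$\mathcal L(\mathcal W)=\tfrac12\langle\mathsf P(\mathcal W-\mathcal A),\mathcal W-\mathcal A\rangle,\qquad\text{so that}\qquad \mathcal G=\mathsf P(\mathcal A-\mathcal W).\tag{3}$$
Another normalization of the loss would only rescale time. Since $\mathcal L\ge0$, the flow exists for all $t\ge0$.

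**Related work.** Our starting point is the following result. Razin et al. (2021) proved it for depth zero.

**Theorem 2.1** (Hariz et al., 2022). *Suppose that within each block all layers have the same Frobenius norm at time $0$. Then $\pi_r=\|\bigotimes_n w_r^n\|$ satisfies, whenever $\mathcal X_r\neq0$,*
$$\dot\pi_r=N\delta_r\,\pi_r^{\,2-\frac2N+\frac{k_1+\dots+k_N}{N}},\qquad \delta_r=\Big\langle\mathcal G,\bigotimes_n\hat A_1^{n,r}\cdots\hat A_{k_n}^{n,r}\hat w_r^n\Big\rangle .$$

For suitably aligned rank-one initial matrices, they show that $\delta_r=\zeta_r\langle\mathcal G,\hat{\mathcal X}_r\rangle$ with an alignment factor $\zeta_r(t)\in[0,1]$, which they do not estimate. They also prove that $\|\mathcal X_r\|\le\pi_r^{L/N}$ under balancedness.

The most precise description of a whole CP trajectory that we know is the following.

**Theorem 2.2** (Yarotsky et al., 2026). *Let all depths be zero and $N\ge3$. Let the target be fully observed and diagonal in orthonormal bases, with nonzero diagonal. For almost every Gaussian initialization, as its scale tends to zero, the time-rescaled trajectory converges to a staircase away from the jump times. The steps are given by a greedy matching of blocks to target components, ordered by the blow-up times of decoupled equations.*

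We borrow their description by clocks and greedy matching. Earlier, Ge et al. (2021) analyzed a modified flow for fully observed orthogonal tensors. With missing entries, Razin et al. (2021) control the first stage of learning, for the Huber loss and an initialization with a dominant block. Kumar & Haupt (2025) follow homogeneous networks to the first saddle after the origin. Other tensor formats are studied by Razin et al. (2022), Hariz et al. (2024) and Karnik et al. (2024).

For symmetric tensors of order three and known constant rank, Cai et al. (2019) prove recovery from $d^{3/2}\operatorname{polylog}d$ entries by gradient descent after a spectral initialization. They expect random initialization to need substantially more samples.

Our treatment of the sampling noise adapts the bounding flows method of Ben Arous et al. (2020) for tensor PCA. Ben Arous et al. (2024) use that method to prove greedy sequential recovery of several spikes under Gaussian noise. Their sample bound loses essentially a factor of the dimension after the first spike. The version given here handles deterministic noise and has no such loss in the later stages.

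## 3 Main Results

Independent random weights do not satisfy the hypotheses of Theorem 2.1. Our first result removes those hypotheses. It holds for every loss and all dimensions.

**Theorem 3.1.** *Let $|\theta_r(0)|\le\alpha$. At every time at which $\pi_r\ge(C\alpha)^N$,*
$$\dot\pi_r=\big(1+O(\omega_r)\big)\,N\langle\mathcal G,\hat{\mathcal X}_r\rangle\,\pi_r^{\,2-\frac2N+\frac{k_1+\dots+k_N}{N}},\qquad \|\mathcal X_r\|=\big(1+O(\omega_r)\big)\,\pi_r^{L/N},$$
*where $\omega_r=\alpha^2\pi_r^{-2/N}$. All constants depend only on $L$.*

Thus, once a block has left its initial scale, the alignment factor can be replaced by one, and the upper bound on the block norm is asymptotically an equality.

We now turn to completion. Fix $N\ge3$, $m\ge1$, the depths $k_n\ge0$, and numbers $\kappa\ge1$ and $\epsilon\in(0,\frac14]$. From here on, constants depend only on these parameters. Let $d_1=\dots=d_N=d$ and $\mu=d^{-1/2}\log d$.

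**Assumption 3.2.**

1. *Target.* $\mathcal A=\sum_{j=1}^m\mathcal T_j$, where $\mathcal T_j=\lambda_j\bigotimes_na_j^n$ and $\kappa^{-1}\le\lambda_j\le\kappa$. The $a_j^n$ are unit vectors with $\|a_j^n\|_\infty\le\mu$ and $|\langle a_j^n,a_l^n\rangle|\le\mu$ for $j\ne l$.
2. *Sampling.* $\|p^{-1}\mathbf 1_\Omega-\mathbf 1\|_{\rm op}\le d^{1-\epsilon}$, where $\mathbf 1$ is the all-ones tensor.
3. *Initialization.* $m\le R\le d^\kappa$ and $\theta_r(0)=\alpha z_r(0)$, where all entries of all $z_r(0)$ are independent $\mathcal N(0,1/d)$ variables.

Here $\mathcal A$ and $\Omega$ are deterministic, and only the initialization is random.

Let $(\tilde a_j^n)_j$ be the Gram–Schmidt orthonormalization of $(a_j^n)_j$. With $u$ and $y_1$ computed from mode $n$ of $z_r(0)$, set
$$\bar x_{rj}^n(0)=\sqrt d\,\langle\tilde a_j^n,u\rangle/\|y_1\| .$$
Since $u=A_1y_1$ with $A_1$ independent of $y_1$, these are independent standard Gaussian variables.

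**Definition 3.3.** The *clock* $\tau_{rj}$ is the blow-up time of the solution $\bar x_{rj}(\tau)\in\mathbb R^N$ of
$$\frac{d\bar x^n}{d\tau}=\lambda_j\ell_n\prod_{n'\ne n}\bar x^{n'},\qquad n\in[N].\tag{4}$$
For $q=1,\dots,m$, a pair $(r,j)$ is *available at step $q$* if $r\notin\{r_1,\dots,r_{q-1}\}$ and $j\notin\{j_1,\dots,j_{q-1}\}$. We let $(r_q,j_q)$ be the available pair with the smallest clock, and $\tau_q$ its clock. The blocks other than $r_1,\dots,r_m$ are *unmatched*.

The clocks are almost surely finite and distinct (Section A.3). They do not depend on $\Omega$ or $\alpha$.

**Theorem 3.4.** *There are constants $c,C>0$ with the following property. Consider the flow (1), (3) under Assumption 3.2. With probability $1-o(1)$ as $d\to\infty$, the statements below hold simultaneously for all*
$$0<\alpha\le d^{-2}R^{-1/L}.$$
*Put*
$$T=d^{\frac{N-2}2}\alpha^{2-L},\qquad t_q^\pm=(\tau_q\pm d^{-c})\,T,\qquad t_{\rm end}=\frac{\alpha^{2-2L}}{d^2R}.$$
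*Then $0<t_1^-<t_1^+<t_2^-<\dots<t_m^+<t_{\rm end}$, and:*

*(i) Blocks emerge one at a time. For each $q\in[m]$,*
$$\|\mathcal X_{r_q}\|=(1+O(d^{-c}))\,\alpha^L\ \text{ on }[0,t_q^-],\qquad \|\mathcal X_{r_q}-\mathcal T_{j_q}\|\le Cd^{-1/2}\ \text{ on }[t_q^+,t_{\rm end}].$$

*(ii) Every unmatched block has norm $(1+O(d^{-c}))\,\alpha^L$ on $[0,t_{\rm end}]$, and*
$$\|\mathcal W(t)-\mathcal A\|\le CR\,\alpha^{N+k_1+\dots+k_N}\qquad\text{for all }t\in[t_m^+,t_{\rm end}].$$

*(iii) If $\alpha$ is below a threshold that depends on the instance, the flow converges to a zero of the loss. Moreover,*
$$\lim_{\alpha\to0}\ \sup_{t\ge t_m^+}\Big(\|\mathcal W(t)-\mathcal A\|+\sum_{r\ \rm unmatched}\|\mathcal X_r(t)\|\Big)=0 .$$

The theorem proves, in this regime, the sequential emergence of blocks that Hariz et al. (2022) observed experimentally. It also quantifies the effect of depth. At a fixed weight scale, each additional layer shrinks the superfluous blocks and the error bound by a factor $\alpha$, and multiplies the time scale $T$ by $1/\alpha$. The estimate for the superfluous blocks is two-sided, so their exponent $L$ is exact.

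**Corollary 3.5.** *Let $\mathcal A$ be a sum of $m$ rank-one tensors with independent $\mathcal N(0,I/d)$ factors. Let each entry be observed independently with probability $p\ge d^{-1+\epsilon'}$, for a fixed $\epsilon'>0$. With an independent initialization as in Assumption 3.2, all conclusions of Theorem 3.4 hold with probability $1-o(1)$.*

*Proof.* We may take $\kappa\ge2$. The target condition follows from Gaussian tail bounds. Zhou & Zhu (2021, Theorem 2.1) show that if $p\ge(\log d)/d$, then
$$\|\mathbf 1_\Omega-p\mathbf 1\|_{\rm op}\le C\sqrt{dp}\,\log^{N-2}d$$
with probability at least $1-1/d$. So the sampling condition holds with $\epsilon=\min(\epsilon'/3,1/4)$. ∎

For $R\ge d^{N-1}$ the model represents every tensor, so the loss puts no constraint on the unobserved entries. Their recovery is due to implicit regularization alone.

Compared with Theorem 2.2, Theorem 3.4 allows missing entries, any depth, components that are not exactly orthogonal, and an explicit polynomial initialization scale. It requires fixed rank and large dimension, so it does not contain Theorem 2.2.

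## 4 Proof Overview

Both theorems use the following lemma, proved in Appendix A.1. The conservation laws behind it are standard (Arora et al., 2018; Du et al., 2018), and their use to align layers goes back to Ji & Telgarsky (2019).

**Lemma 4.1.** *Let a block follow the first equation in (1) for any continuous $\mathcal G(t)$, with $|\theta(0)|\le\alpha$. Then $|\theta|\le\rho+C\alpha$ and $\big|\|w^n\|^2-\rho^2\big|\le\alpha^2$ at all times. Whenever $\rho\ge C\alpha$, every mode satisfies*
$$\|y_i\|=\big(1+O(\alpha^2/\rho^2)\big)\rho^{\ell-i}\quad(0\le i\le\ell),\qquad \Pi_{\hat u}M=\|y_1\|^2\big(\Pi_{\hat u}+O_{\rm op}(\alpha/\rho)\big).$$
*The constants depend only on $L$.*

**Proof of Theorem 3.1.** By Lemma 4.1, $\|w^n\|^2=\pi^{2/N}+O(\alpha^2)$ for every $n$, and
$$\|\mathcal X\|=\prod_n\|u^n\|=(1+O(\omega))\,\pi^{L/N}.$$
By (2),
$$\dot\pi=\pi\,\langle\mathcal G,\mathcal X\rangle\sum_n\|w^n\|^{-2}=(1+O(\omega))\,N\langle\mathcal G,\hat{\mathcal X}\rangle\,\pi^{1+(L-2)/N}.$$
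This is the stated exponent. ∎

**Sketch of the proof of Theorem 3.4.** The full proof is in Appendix A. It has four parts.

*Plateaus.* Once a set $S$ of components has been learned, the grown blocks settle very close to a local minimizer that depends only on $\mathcal A$, $\Omega$ and $S$. The residual is then the sum of the remaining components plus one of $2^m$ noise tensors. None of these depends on the initialization.

*Noise.* Near initialization the signal moves a block at speed $d^{-(N-1)/2}$. The noise can move it at speed about $d^{-(N-2)/2-\epsilon}$, so a norm bound is not enough. However, the overlap of a factor with a target vector changes sign under a symmetry of the model, and so do all its iterated derivatives along the noise fields. Gaussian concentration makes all these quantities $O(\mu)$ at initialization. This gains the missing factor on all plateaus at once.

*Race.* The rescaled overlaps therefore follow (4). The clocks are separated well enough that one block wins each stage by a clear margin.

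*Take-off.* The deep layers act on the gradient through the matrix $M$, which could steer the winner towards a wrong component. A rotation symmetry rules this out until the block has grown by a large constant factor. After that, Lemma 4.1 shows that it aligns with its component and fits it.

## 5 Conclusion

For incoherent targets of fixed rank, gradient flow on a deep CP factorization selects the true rank and recovers the missing entries. Depth sets the power of the initialization scale at which the superfluous blocks remain.

Several questions are left open. The result is asymptotic in $d$ and concerns gradient flow rather than discrete steps. The rate $O(R\alpha^L)$ is proved up to time $t_{\rm end}$, and beyond that time we prove only the limit in (iii). Finally, the sample size exceeds what spectral methods need, and we do not prove that it is necessary for random initialization.

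## A Proofs

### A.1 Proof of Lemma 4.1

By (2), the differences $\|w^n\|^2-\|w^1\|^2$ are constant. Also
$$A_i^\top\dot A_i=P_{i+1}^\top g\,y_i^\top=\dot A_{i+1}A_{i+1}^\top,$$
so $A_i^\top A_i-A_{i+1}A_{i+1}^\top$ is constant. Hence
$$\big|\|w^n\|^2-\rho^2\big|\le\alpha^2,\qquad \|A_i^\top A_i-A_{i+1}A_{i+1}^\top\|_{\rm op}\le\alpha^2.\tag{5}$$
Apply Weyl's inequality repeatedly, starting from $A_\ell A_\ell^\top=ww^\top$. It shows that $\|A_i\|_{\rm op}^2=\rho^2+O(\alpha^2)$ and that all other singular values of $A_i$ are $O(\alpha)$.

Now let $\rho\ge C\alpha$. We claim that for $1\le i\le\ell-1$,
$$A_i^\top A_iy_i=\rho^2y_i+O(\alpha^2\rho^{\ell-i}).$$
For $i=\ell-1$ this follows from (5) and $ww^\top w=\|w\|^2w$. To pass from $i$ to $i-1$, multiply by $A_i$ and use (5) again. Taking the inner product with $y_i$ gives
$$\|y_{i-1}\|^2=\rho^2\|y_i\|^2+O(\alpha^2\rho^{2(\ell-i)}),$$
which proves the estimate for $\|y_i\|$.

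If $\ell=1$, then $M=I$. Otherwise let $v$ be the top left singular vector of $A_1$. Then $\|\Pi_vA_1\|_{\rm op}\le C\alpha$, so $\|\Pi_v\hat u\|\le C\alpha\|y_1\|/\|u\|\le C\alpha/\rho$. It follows that $\|\Pi_{\hat u}A_1\|_{\rm op}\le C\alpha$. Each term of $M$ with $i\ge2$ therefore contributes $O_{\rm op}(\alpha\rho^{2\ell-3})$ to $\Pi_{\hat u}M$. The term with $i=1$ is $\|y_1\|^2I$. ∎

### A.2 Sampling and plateaus

From now on Assumption 3.2 holds, $d$ is large, and all estimates are uniform in $0<\alpha\le d^{-2}R^{-1/L}$. We write $x\asymp y$ if $cy\le x\le Cy$. Define
$$\delta=d^{1-\epsilon}\mu^N=d^{-\frac{N-2}{2}-\epsilon}\log^Nd .$$
Then $d^{1-N}\le\mu^{N-1}\le\delta$ and $\delta\log d=o(d^{-1/2})$. Negating an even number of the vectors $a_j^1,\dots,a_j^N$ leaves $\mathcal T_j$ unchanged, and we do so when convenient.

Call a vector $x$ *flat* if $\|x\|_\infty\le2\mu\|x\|$.

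**Lemma A.1.** *Let $\mathcal X$ and $\mathcal Y$ have rank one.*

*(a) $\|\mathsf P\mathcal X\|_{\rm op}\le d\|\mathcal X\|$.*

*(b) If two factors of $\mathcal Y$ are flat, then $\langle\mathsf P\mathcal X,\mathcal Y\rangle=\langle\mathcal X,\mathcal Y\rangle+o(1)\|\mathcal X\|\|\mathcal Y\|$.*

*(c) If all factors of $\mathcal X$ are flat, then $\mathsf P\mathcal X=\mathcal X+O_{\rm op}(\delta\|\mathcal X\|)$.*

*Proof.* Let $x^n$ and $y^n$ be the factors, and let $\circ$ be the entrywise product. Then
$$|\langle\mathsf P\mathcal X-\mathcal X,\mathcal Y\rangle|=\Big|\Big\langle p^{-1}\mathbf 1_\Omega-\mathbf 1,\bigotimes_n(x^n\circ y^n)\Big\rangle\Big|\le d^{1-\epsilon}\prod_n\|x^n\circ y^n\|.$$
We always have $\|x\circ y\|\le\|x\|\|y\|$. This improves by a factor $2\mu$ if one of the vectors is flat. ∎

For $S\subseteq[m]$, consider coordinates $\xi=(\xi_j^0,\xi_j^1,\dots,\xi_j^N)_{j\in S}$ with $\xi_j^0\in\mathbb R$ and $\xi_j^n\perp a_j^n$. Set
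$$\mathcal U(\xi)=\sum_{j\in S}(\lambda_j+\xi_j^0)\bigotimes_n(a_j^n+\xi_j^n),\qquad F_S(\xi)=\mathcal L(\mathcal U(\xi)).$$

**Lemma A.2.** *On the ball $\|\xi\|\le\mu$ we have $cI\preceq\nabla^2F_S\preceq CI$. The minimizer $\xi_S$ on this ball satisfies $\|\xi_S\|\le C\delta$. With $\mathcal W_S=\mathcal U(\xi_S)$,*
$$\mathcal G_S:=\mathsf P(\mathcal A-\mathcal W_S)=\sum_{j\notin S}\mathcal T_j+\mathcal E_S,\qquad\|\mathcal E_S\|_{\rm op}\le C\delta .\tag{6}$$
*Moreover $\mathcal W_\emptyset=0$ and $\mathcal W_{[m]}=\mathcal A$.*

*Proof.* On the ball all vectors $a_j^n+\xi_j^n$ are flat. By Lemma A.1(c),
$$\mathsf P(\mathcal A-\mathcal U(\xi))=\sum_{l\notin S}\mathcal T_l+O_{\rm op}(\delta+\|\xi\|).\tag{7}$$
For a unit direction $h$, let $\mathcal Y=D\mathcal U[h]$ and $\mathcal Y'=D^2\mathcal U[h,h]$. Then
$$\nabla^2F_S[h,h]=\langle\mathsf P\mathcal Y,\mathcal Y\rangle-\langle\mathsf P(\mathcal A-\mathcal U),\mathcal Y'\rangle .$$

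The tensor $\mathcal Y$ is a sum of $O(1)$ bounded rank-one terms, each with at least $N-1\ge2$ flat factors. So $\langle\mathsf P\mathcal Y,\mathcal Y\rangle=\|\mathcal Y\|^2+o(1)$. At $\xi=0$, terms with the same $j$ are orthogonal. Terms with different $j$ have inner product $O(\mu)$, because some mode is differentiated in neither. Moving $\xi$ within the ball changes $\mathcal Y$ by $O(\mu)$. Hence $\|\mathcal Y\|^2\asymp1$.

Each term of $\mathcal Y'$ keeps a factor $a_j^n+\xi_j^n$ with $j\in S$, since $N\ge3$. By (7), the second term of the Hessian is $O(\mu)$. This proves the Hessian bounds.

Likewise, (7) gives $\|\nabla F_S(0)\|\le C(\delta+\mu^{N-1})\le C\delta$. Strong convexity then gives $\|\xi_S\|\le C\delta$, so $\xi_S$ is an interior point, and (6) follows from (7). Finally $F_{[m]}(0)=0$, so $\xi_{[m]}=0$. ∎

### A.3 The clocks

Consider (4) and put $v^n=\bar x^n/\sqrt{\ell_n}$. Then
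$$\frac{dv^n}{d\tau}=\Lambda\prod_{n'\ne n}v^{n'},\qquad \Lambda=\lambda_j\prod_n\sqrt{\ell_n}.$$
Almost surely the $|v^n(0)|$ are distinct, and we relabel so that $|v^1(0)|$ is the smallest. For $n\ge2$, the quantities $b_n=(v^n)^2-(v^1)^2>0$ are conserved. After an even number of sign changes, $v^n>0$ for all $n\ge2$, and
$$\frac{dv^1}{d\tau}=\Lambda\prod_{n\ge2}\big((v^1)^2+b_n\big)^{1/2}.$$
The right side is bounded away from zero and is at least $\Lambda|v^1|^{N-1}$. So $v^1$ increases to $+\infty$ at a finite time $\tau_*$, and $v^1\le C(\tau_*-\tau)^{-1/(N-2)}$. Combining this with $\|d\bar x/d\tau\|\le C\|\bar x\|^{N-1}$, we obtain
$$\frac{c}{\tau_*-\tau}\le\|\bar x(\tau)\|^{N-2}\le C\Big(\|\bar x(0)\|^{N-2}+\frac1{\tau_*-\tau}\Big).\tag{8}$$
The same description gives three further facts.

- **(C1)** If $\|\bar x(\tau)\|\ge C\|\bar x(0)\|$, then $|\bar x^n(\tau)|\asymp\|\bar x(\tau)\|$ for all $n$, and $\prod_n\bar x^n(\tau)>0$.
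- **(C2)** If all $\bar x^n(0)\ge h>0$, then $\tau_*\le Ch^{2-N}$.
- **(C3)** Multiplying $\bar x(0)$ by $h>0$ multiplies $\tau_*$ by $h^{2-N}$.

By (C3), the independent clocks have no atoms, so they are almost surely distinct. Let
$$K=1+\max_{r,j}\|\bar x_{rj}(0)\|,\qquad \Gamma=(\log d)^{-N-2}.$$

**Lemma A.3.** *With probability $1-o(1)$, we have $K\le\log d$, $K^{N-2}\tau_m\le\log\log d$ and $\tau_1\ge\Gamma$. Moreover, for each $q$, every pair other than $(r_q,j_q)$ that is available at step $q$ has clock at least $\tau_q+\Gamma$.*

*Proof.* By Gaussian tail bounds, $K^2/\log(2R)$ is tight, uniformly in $R\ge m$. We claim the same for $\tau_m(\log2R)^{(N-2)/2}$. For bounded $R$ this holds because clocks are finite. For large $R$, all coordinates of $\bar x_{rj}(0)$ exceed $\sqrt{(\log R)/N}$ with probability $R^{-1/2-o(1)}$. So, with probability tending to one, every $j$ has at least $m$ such indices $r$. One of those for $j_m$ is available at step $m$, and (C2) proves the claim.

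The first two bounds follow. Also, (8) gives $\tau_1\ge c(\log d)^{2-N}$.

For the gaps, put $h=(\log d)^{-3}$ and fix $(r,j)$ and $q$. Let $E$ be the event that $(r,j)$ is selected at step $q$ while another available pair has clock at most $(1+h)\tau_{rj}$. Condition on all other initial vectors and on the direction of $\bar x_{rj}(0)$. The radius $\varrho=\|\bar x_{rj}(0)\|$ has a chi distribution with $N$ degrees of freedom. Its density at $x$ is at most $x\,\mathbb P(\varrho>x)$, because
$$\int_x^\infty y^{N-1}e^{-y^2/2}\,dy\ge x^{N-2}e^{-x^2/2}.$$

Run the greedy procedure with the pair $(r,j)$ deleted. The event $E$ can occur only if this run uses neither $r$ nor $j$ in its first $q-1$ steps, and has a $q$-th clock $\tilde\tau$. In that case, let $\varrho_0$ be the radius at which $\tau_{rj}=\tilde\tau$. By (C3), $E$ forces $\varrho_0\le\varrho\le(1+h)\varrho_0$. On the other hand, $\varrho>\varrho_0$ implies that $(r,j)$ is selected at some step. Hence, conditionally,
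$$\mathbb P(E,\ \varrho\le\log d)\le h(\log d)^2\,\mathbb P\big((r,j)\text{ is selected}\big).$$
Take expectations and sum over $(r,j)$ and $q$. Exactly $m$ pairs are selected, so the sum is at most $m^2/\log d$. Outside these events every gap is at least $h\tau_1\ge\Gamma$. ∎

### A.4 The initialization

For a block parameter $z$, with modes $z^n$, define
$$\phi_j^n(z)=\langle a_j^n,u^n(z)\rangle,\qquad H_S(z)=\delta^{-1}\langle\mathcal E_S,f(z)\rangle .$$
Let $\mathcal F_0=\{\phi_j^n\}_{j,n}$ and $i_0=\lceil2/\epsilon\rceil$. For $i<i_0$, let
$$\mathcal F_{i+1}=\{\langle\nabla\psi,\nabla H_S\rangle:\ \psi\in\mathcal F_i,\ S\subseteq[m]\}.$$
These are $O(1)$ polynomials that do not depend on the initialization.

On the convex set $\{|z|\le B\}$, a derivative of $f$ in unit directions is a sum of $O(1)$ rank-one tensors of norm at most $C_B$. So all derivatives of $H_S$, viewed as multilinear forms, are bounded there by $C_B$. The same holds for $\phi_j^n$. By the product rule it holds for every $\psi\in\mathcal F_i$.

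Let $\zeta_{rj}^n(\sigma)$ be the maximal solution of
$$d\zeta/d\sigma=\nabla\phi_j^n(\zeta),\qquad \zeta(0)=z_r^n(0).$$

**Lemma A.4.** *With probability $1-o(1)$, the following hold for all $r,n,j,l$.*

*(a) At $z=z_r(0)$ we have $|z|\le3$, $\|y_i\|=1+O(\mu)$ for all $i$, and $\langle a_l^n,M^na_j^n\rangle=\ell_n1_{l=j}+O(\mu)$.*

*(b) $|\psi(z_r(0))|\le\mu$ for all $\psi\in\mathcal F_i$ and $i\le i_0$.*

*(c) Let $l\ne j$ and $\sigma\in d^{-1}\mathbb Z$ with $|\sigma|\le\log d$. If $\zeta_{rj}^n(\sigma)$ exists, then $|\langle a_l^n,Ma_j^n\rangle|\le2\mu\|M\|_{\rm op}$ at that point.*

*Proof.* There are polynomially many assertions. We show that each fails with probability at most $Ce^{-c\log^2d}$.

(a) A Gaussian layer has operator norm at most $3$ with probability $1-e^{-cd}$. With the required probability, it preserves the norm of a given vector up to a factor $1+O(\mu)$. Apply this layer by layer to the $y_i$, and to $P_i^\top v$ for $v=a_j^n\pm a_l^n$. Then polarize.

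(b) Let $\psi$ be derived from $\phi_j^n$. Choose $n'\ne n$, and let $J$ negate $w^n$ and $w^{n'}$. The map $J$ is orthogonal, $H_S\circ J=H_S$, and $\phi_j^n\circ J=-\phi_j^n$. By induction, $\psi\circ J=-\psi$.

Extend $\psi$ from $\{|z|\le3\}$ to a $C$-Lipschitz function $\tilde\psi$ on the whole space. Then $(\tilde\psi-\tilde\psi\circ J)/2$ is $C$-Lipschitz, has Gaussian mean zero, and equals $\psi$ on $\{|z|\le3\}$. By Gaussian concentration, it exceeds $\mu$ in absolute value with probability at most $2e^{-cd\mu^2}$.

(c) Let $Q$ be an orthogonal matrix that fixes $a=a_j^n$. The map $A_1\mapsto QA_1$ preserves the initial law, commutes with the flow of $\nabla\phi_j^n$, and sends $M$ to $QMQ^\top$. So, on the invariant event that $\zeta_{rj}^n(\sigma)$ exists, $\Pi_aMa$ has a rotation-invariant law in $a^\perp$. With the required probability, its inner product with $a_l^n$ is at most $\mu\|M\|_{\rm op}$ in absolute value. The component of $Ma$ along $a$ contributes at most another $\mu\|M\|_{\rm op}$. ∎

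We now fix an initialization that satisfies Lemmas A.3 and A.4. This event does not involve $\alpha$, and the rest of the proof is deterministic. Expanding $a_j^n$ in the vectors $\tilde a_l^n$ gives
$$\sqrt d\,\phi_j^n(z_r(0))=\bar x_{rj}^n(0)+O(\mu K).\tag{9}$$

### A.5 Fitting the learned components

A block is *small* if $\rho\le d\alpha$. By Lemma 4.1, the norms of all small blocks add up to at most $R(2d\alpha)^L\le Cd^{-L}$.

A block is *attached to $j$* if, after an even number of sign changes of the $a_j^n$,
$$\rho\ge d\alpha,\qquad\rho^L\le2\lambda_j,\qquad\|\hat u^n-a_j^n\|\le d^{-1/2}\quad\text{for all }n.$$
Let $t_{\rm fit}=C_1(d\alpha)^{2-L}$, with $C_1$ a large constant.

**Lemma A.5.** *Suppose that at time $t_0$ one block is attached to each $j\in S$. Suppose that on $[t_0,t_1]$ all other blocks are small, and their norms add up to at most $D\le Cd^{-L}$. Then on $[t_0,t_1]$ the attached blocks stay attached, $\|\mathcal G\|_{\rm op}\le C$, and the block attached to $j$ obeys*
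$$\dot\rho=(1+o(1))\,\rho^{L-1}\big(\lambda_j-\rho^L+o(d^{-1/2})\big).\tag{10}$$
*For $t_0+t_{\rm fit}\le t\le t_1$,*
$$\|\mathcal W-\mathcal W_S\|\le C(D+\alpha^L),\qquad\|\mathcal G-\mathcal G_S\|_{\rm op}\le Cd\,(D+\alpha^L).$$

*Proof.* Let $\mathcal U$ be the sum of the attached blocks. While they are attached, their factors are flat. Lemma A.1 and $dD\le C\delta$ then give
$$\mathcal G=\mathcal A-\mathcal U+O_{\rm op}(\delta).$$
In particular $\|\mathcal G\|_{\rm op}\le C$.

Take the block $\mathcal X$ attached to $j$, and contract $\mathcal G$ with its unit factors $\hat u^{n'}$, $n'\ne n$. The other components and the other attached blocks contribute $O(\mu^{N-1})$. Also $\langle a_j^{n'},\hat u^{n'}\rangle=1-O(1/d)$. So the contraction equals
$$\lambda_ja_j^n-\|\mathcal X\|\hat u^n+o(d^{-1/2}).\tag{11}$$
Write $a=a_j^n$ and $u=u^n$. By (2), and by Lemma 4.1 with $\alpha/\rho\le1/d$,
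$$\frac d{dt}\langle a,\hat u\rangle=\frac{\|y_1\|^2\|\mathcal X\|}{\|u\|^2}\Big(\lambda_j\|\Pi_{\hat u}a\|^2+o(d^{-1/2})\|\Pi_{\hat u}a\|\Big).$$
This is positive when $\|\hat u-a\|=d^{-1/2}$.

Next, $\dot\rho=\langle\mathcal G,\mathcal X\rangle/\rho$ and $\|\mathcal X\|=(1+O(d^{-2}))\rho^L$, so (11) gives (10). Thus $\dot\rho>0$ at $\rho=d\alpha$, and $\dot\rho<0$ at $\rho^L=2\lambda_j$. The flow points strictly inward at every boundary, so the blocks stay attached.

By (10), after time $C(d\alpha)^{2-L}+C\log d$ every attached block satisfies $|\rho^L-\lambda_j|\le d^{-1/2}$, and continues to do so. Call this moment $t_0'$. From then on, $\mathcal U=\mathcal U(\xi)$ with $\|\xi\|\le Cd^{-1/2}<\mu$, and $cI\preceq M\preceq CI$ in every mode of every attached block.

Define $\tilde g$ like $g$, with $\mathsf P(\mathcal A-\mathcal U)$ in place of $\mathcal G$. Lemma A.1(b) gives $g=\tilde g+O(D)$. Also $\|\nabla F_S\|^2\le C\sum\|\tilde g\|^2$, where the sum runs over the modes of the attached blocks. By (2) and strong convexity,
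$$\frac d{dt}F_S(\xi)=-\sum\langle\tilde g,Mg\rangle\le-c\big(F_S(\xi)-F_S(\xi_S)\big)+CD^2 .$$
Hence $\|\xi-\xi_S\|\le C(e^{-c(t-t_0')}+D)$.

Since $\alpha\le d^{-2}$, we have $(d\alpha)^{2-L}\ge\alpha^{-1/2}\ge\log(1/\alpha)\ge\log d$. So for $C_1$ large, the exponential is at most $\alpha^L$ once $t\ge t_0+t_{\rm fit}$. Then $\mathcal W-\mathcal W_S$ is a sum of rank-one tensors whose norms add up to at most $C(D+\alpha^L)$. Lemma A.1(a) completes the proof. ∎

### A.6 The race between blocks

We use the rescaled variables
$$z=\theta/\alpha,\qquad s=\alpha^{L-2}t,\qquad\tau=t/T=d^{-\frac{N-2}2}s .$$
A prime denotes $d/ds$. By homogeneity, $z'=\nabla\langle\mathcal G,f(z)\rangle$.

Call an interval $[0,s_1]$ *regular* if $\tau\le2\tau_m$ on it and there is a nondecreasing family of sets $S(s)\subseteq[m]$ such that
$$\mathcal R(s):=\mathcal G(s)-\mathcal G_{S(s)}\quad\text{satisfies}\quad\int_0^{s_1}\|\mathcal R\|_{\rm op}\,ds\le d^{-3/4}.$$
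On such an interval, $\tau\le\log d$ and $\delta s\le d^{-\epsilon}\log^{N+1}d$.

For a given block, put
$$c_j^n=\lambda_j\prod_{n'\ne n}\phi_j^{n'},\qquad V(s)=\int_0^s\max_{j,n}|\phi_j^n|^{N-1}.$$
By (6), as long as $|z|$ is bounded,
$$(z^n)'=\sum_{j\notin S}c_j^n\nabla\phi_j^n+O(\delta+\|\mathcal R\|_{\rm op}).\tag{12}$$
The next lemma shows that the overlaps feel much less noise than (12) suggests.

**Lemma A.6.** *Suppose $|z|\le B$ on a regular interval. Then on that interval, with constants depending on $B$,*
$$(\phi_l^n)'=\sum_{j\notin S}c_j^n\langle a_l^n,M^na_j^n\rangle+O\big(\delta(\mu+V)+\|\mathcal R\|_{\rm op}\big).\tag{13}$$

*Proof.* For $\psi\in\mathcal F_i$, equation (6) gives
$$\psi'=\sum_{j\notin S}\sum_nc_j^n\langle\nabla\psi,\nabla\phi_j^n\rangle+\delta\langle\nabla\psi,\nabla H_S\rangle+O(\|\mathcal R\|_{\rm op}).\tag{14}$$
Let $h_i$ be the maximum of $|\psi(z(\cdot))|$ over $[0,s]$ and over $\psi\in\mathcal F_i$. Integrating (14) and using Lemma A.4(b), we get
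$$h_i\le C(\mu+V(s))+\delta s\,h_{i+1}\quad(i<i_0),\qquad h_{i_0}\le C .$$
Since $(\delta s)^{i_0-1}\le\mu$, iteration yields $h_1\le C(\mu+V(s))$. Now apply (14) to $\psi=\phi_l^n$, and note that $\langle\nabla\phi_l^n,\nabla\phi_j^n\rangle=\langle a_l^n,M^na_j^n\rangle$. ∎

Let $\eta=d^{-\nu}$, where $\nu>0$ is a small constant chosen in the next proof. Let $\tau_j^{\rm in}$ be the value of $\tau$ at which $j$ enters $S$, or $\infty$ if it does not.

**Lemma A.7.** *Fix a block $r$. Suppose that on a regular interval, $\min(\tau,\tau_j^{\rm in})\le\tau_{rj}-\eta$ for all $j$. Then on that interval, for all $j$ and $n$,*
$$\big|\sqrt d\,\phi_j^n-\bar x_{rj}^n(\min(\tau,\tau_j^{\rm in}))\big|\le1,\qquad\|z-z(0)\|\le d^{-\epsilon/2},\qquad V\le d^{\epsilon/4}\mu .\tag{15}$$

*Proof.* By (9), the inequalities are strict at time $0$. We assume that they hold up to some time and show that they are strict at that time. Require $\eta^{-2N}\le d^{\epsilon/4}$, and write $x_j^n=\sqrt d\,\phi_j^n$.

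By (8) and the first inequality, $|x_j^n|\le C/\eta\le\eta^{-2}$. Hence
$$V\le\eta^{-2(N-1)}\mu=o(d^{\epsilon/4}\mu).$$
By (12),
$$\|z-z(0)\|\le C(V+\delta s+d^{-3/4})=o(d^{-\epsilon/2}).$$
Lemma A.4(a) now gives $\langle a_l^n,M^na_j^n\rangle=\ell_n1_{l=j}+O(d^{-\epsilon/2})$. Integrating (13) and using (9), we obtain
$$x_j^n(\tau)=\bar x_{rj}^n(0)+\int_0^{\min(\tau,\tau_j^{\rm in})}\lambda_j\ell_n\prod_{n'\ne n}x_j^{n'}+O(d^{-\epsilon/4}).$$
Indeed, the errors from the initial value, the matrix $M^n$, the noise and $\mathcal R$ are at most constant multiples of
$$\mu K,\qquad d^{-\epsilon/2}\eta^{-2(N-1)}\log d,\qquad\sqrt d\,\delta s\,(\mu+V),\qquad d^{-1/4}.$$

Compare this integral equation with (4) by Grönwall's inequality. By (8) and Lemma A.3, the error is amplified by at most
$$\exp\Big(C\int_0^{\min(\tau,\tau_j^{\rm in})}(1+\|\bar x_{rj}\|)^{N-2}\Big)\le\exp\Big(CK^{N-2}\tau_m+C\log\big(1+2\tau_m/\eta\big)\Big)\le\eta^{-C_2}.$$
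Here $C_2$ does not depend on $\nu$, provided $d$ is large. Choose $\nu$ so that also $C_2\nu<\epsilon/4$. Then the left side of the first inequality in (15) is $o(1)$. ∎

### A.7 Take-off of the winning block

In this subsection $\rho$ is computed from $z$, so a block is small when $\rho\le d$.

**Lemma A.8.** *Let $[0,s_1]$ be regular and $s_0\le s_1$. Suppose that a block satisfies the last two bounds in (15) on $[0,s_0]$. Suppose that at $s_0$, for some $j$ and all $n$,*
$$\phi_j^n\asymp b_0:=d^{-1/2}\eta^{-1/(N-2)},\qquad|\phi_l^n|\le d^{-1/2}(\log d)^C\quad(l\ne j).$$
*Suppose that on $[s_0,s_1]$ the set $S$ is constant, $j\notin S$, $\|\mathcal R\|_{\rm op}\le Cd^{1-N}$ and $\rho\le d$. Then*
$$s_1-s_0\le C\eta\,d^{(N-2)/2}.$$
*If $\rho(s_1)=d$, the block is attached to $j$ at time $s_1$.*

*Proof.* Let $B$ be a large constant, to be fixed in Step 2.

*Step 1: until $\rho$ first reaches $B$.* In this step constants may depend on $B$, and $|z|\le C$ by Lemma 4.1. Put
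$$\chi=1/\log d,\qquad b=\min_n\phi_j^n,\qquad\sigma^n(s)=\int_{s_0}^sc_j^n .$$
Consider the condition
$$b>0\quad\text{and}\quad\max_{l\ne j,\,n}|\phi_l^n|^{N-1}+\delta(\mu+V)+d^{1-N}\le\chi b^{N-1}.\tag{16}$$
Whenever $b\ge cb_0$ and $V\le d^{\epsilon/4}\mu+Cb$, we have $\mu\le b$ and $\delta\le d^{-\epsilon}(\log d)^Nb^{N-2}$. In that case
$$\delta(\mu+V)+d^{1-N}\le d^{-\epsilon/2}b^{N-1}.\tag{17}$$
So (16) is strict at $s_0$. We show that it remains strict for as long as it holds.

Under (16), equations (12) and (13) become
$$(z^n)'=c_j^n\nabla\phi_j^n+O(\chi c_j^n+\delta),\qquad(\phi_l^n)'=c_j^n\big(\langle a_l^n,M^na_j^n\rangle+O(\chi)\big)\quad\text{for all }l.\tag{18}$$

*Growth of the winning overlaps.* The first equation in (18) gives $\|z^n-z^n(0)\|\le C(\sigma^n+d^{-\epsilon/2})$. So there is a constant $\sigma_0>0$ such that $\langle a_j^n,M^na_j^n\rangle\ge\frac12$ while $\sigma^n\le\sigma_0$. If $\sigma^n$ reaches $\sigma_0$, then $\phi_j^n\ge\sigma_0/3$ at that moment. From then on, the bound
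$$\langle a_j^n,M^na_j^n\rangle\ge\|P_{\ell}^\top a_j^n\|^2\ge(\phi_j^n)^2/\|w^n\|^2$$
keeps $\phi_j^n$ increasing and the left side bounded below. Therefore $(\phi_j^n)'\asymp c_j^n$ throughout.

It follows that $((\phi_j^n)^2)'\asymp\prod_{n'}\phi_j^{n'}$ for every $n$. Since the values at $s_0$ are comparable, we obtain
$$\phi_j^n\asymp b\ge cb_0,\qquad\sigma^n\le Cb\le C,\qquad V\le d^{\epsilon/4}\mu+Cb .$$
In particular, (17) holds.

*The other overlaps.* By (18) and Grönwall's inequality in the variable $\sigma^n\le C$, the path $\zeta_{rj}^n$ exists up to $\sigma^n(s)$ and
$$\|z^n(s)-\zeta_{rj}^n(\sigma^n(s))\|\le C\chi .$$
If the sign of $a_j^n$ has been changed, the path is run backwards instead. Apply Lemma A.4(c) at the adjacent grid point towards $0$. This gives $|\langle a_l^n,M^na_j^n\rangle|\le C\chi$ for $l\ne j$. By (18),
$$|\phi_l^n|\le d^{-1/2}(\log d)^C+C\chi\sigma^n\le C\chi b .$$
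Since $N-1\ge2$, this bound and (17) show that (16) is strict. Hence (16) holds throughout Step 1.

*Consequences.* We have $(\phi_j^1)'\ge c(\phi_j^1)^{N-1}$, so Step 1 lasts at most $Cb_0^{2-N}=C\eta\,d^{(N-2)/2}$. Next, set
$$\beta=\max_n\|\Pi_{a_j^n}A_1^n\|_{\rm op}.$$
The $A_1$-component of $\nabla\phi_j^n$ is $a_j^ny_1^\top$, which $\Pi_{a_j^n}$ annihilates. So (18) gives $\beta\le3+o(1)\le4$ throughout Step 1.

*Step 2: from $\rho=B$ onwards.* In this step constants do not depend on $B$. Let $e=\max_n\|\Pi_{a_j^n}\hat u^n\|$. For $\rho\ge B$, Lemma 4.1 gives $e\le2\beta/\rho$. Suppose that
$$\rho\ge B,\qquad\beta\le5+\rho\,\delta\log d .\tag{19}$$
Then $e\le10/\rho+2\delta\log d$, which is small if $B$ is large. The $\phi_j^n$ stay positive by continuity. Since $\mathcal G=\sum_{l\notin S}\mathcal T_l+O_{\rm op}(\delta)$, equation (2) and Lemma 4.1 give
$$\rho'\ge c\rho^{L-1}$$
and
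$$\|(\Pi_{a_j^n}A_1^n)'\|\le C\rho^{L-1}\big(\delta+(e+\mu)^{N-1}\big)\le C\rho^{L-1}(\delta+\rho^{-2}).$$
So $\rho$ increases, and integrating with respect to $\rho$ gives $\beta\le4+C/B+C\delta\rho$. Fix $B$ larger than this $C$. Then (19) persists.

Since $L\ge3$, Step 2 lasts $O(1)$, which is at most $C\eta\,d^{(N-2)/2}$. If $\rho$ reaches $d$, then $e\le10/d+2\delta\log d=o(d^{-1/2})$, and the block is attached to $j$. ∎

### A.8 Proof of Theorem 3.4

We return to the unscaled $\rho$. Let $S_q=\{j_1,\dots,j_q\}$ and $t_0^*=0$. We construct times $t_1^*<\dots<t_m^*$, and take $S=S_{q-1}$ between $t_{q-1}^*$ and $t_q^*$. We prove the following by induction on $q$.

1. $(\tau_q-\eta)T<t_q^*\le(\tau_q+C\eta)T$.
2. At time $t_q^*$, block $r_i$ is attached to $j_i$ for each $i\le q$.
3. Every other block satisfies (15) on $[0,t_q^*]$, and block $r_q$ satisfies it on $[0,(\tau_q-\eta)T]$.
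4. The integral $\int\|\mathcal R\|_{\rm op}\,ds$ up to time $t_q^*$ is $O(1/d)$.

**The inductive step.** Let $t_q^*$ be the first time after $t_{q-1}^*$ at which a block outside $\{r_1,\dots,r_{q-1}\}$ has $\rho=d\alpha$. If this has not happened by time $(\tau_q+\Gamma/2)T$, let $t_q^*$ be that time.

Lemma A.5 applies on $[t_{q-1}^*,t_q^*]$ with $D=Cd^{-L}$. During the first $t_{\rm fit}$ units of time, $\|\mathcal R\|_{\rm op}\le C$. This period has length $C_1d^{2-L}=O(1/d)$ in the variable $s$. Afterwards $\|\mathcal R\|_{\rm op}\le Cd^{1-L}\le Cd^{1-N}$, for an $s$-length of at most $d^{(N-2)/2}\log d$. This proves property 4, so the interval up to $t_q^*$ is regular.

Let $r\notin\{r_1,\dots,r_{q-1}\}$. If $j=j_i$ with $i<q$, then $(r,j)$ was available and not selected at step $i$. Lemma A.3 and property 1 give
$$\tau_{rj}\ge\tau_i+\Gamma\ge\tau_j^{\rm in}+\Gamma/2 .$$
If $j\notin S_{q-1}$ and $(r,j)\ne(r_q,j_q)$, then
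$$\tau_{rj}\ge\tau_q+\Gamma\ge t_q^*/T+\Gamma/2 .$$
So Lemma A.7 applies to every such $r\ne r_q$ up to $t_q^*$. It applies to $r_q$ up to $\min(t_q^*,(\tau_q-\eta)T)$. A block that satisfies (15) has $\rho\le4\alpha$. Hence $t_q^*>(\tau_q-\eta)T$, and property 3 holds.

Consider block $r_q$ at $\tau=\tau_q-\eta$. For $l\ne j_q$, the gaps above, (8) and (15) give
$$\sqrt d\,|\phi_l^n|\le C(K+\Gamma^{-1}).$$
For $j_q$, we use (8), (C1) and (15). After an even number of sign changes, they give $\phi_{j_q}^n\asymp b_0$ for all $n$. Also $(\tau_q-\eta)T\ge t_{q-1}^*+t_{\rm fit}$, because $\eta=o(\Gamma)$ and $t_{\rm fit}/T=O(1/d)$.

Lemma A.8 therefore applies and gives property 1. In particular, $t_q^*<(\tau_q+\Gamma/2)T$. So some block has reached $\rho=d\alpha$, and it can only be $r_q$. By Lemma A.8 it is attached to $j_q$. The earlier blocks are still attached by Lemma A.5. This proves property 2 and completes the induction.

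**Proof of (i) and (ii).** Take $c=\nu/2$. The times $t_q^\pm$ are ordered as claimed, because $d^{-c}=o(\Gamma)$. Also $t_m^+<t_{\rm end}$, because
$$t_{\rm end}/T\ge d^{2L-1-N/2}\ge d^3 .$$
Moreover, $t_q^-\le(\tau_q-\eta)T$ and $t_q^*+t_{\rm fit}\le t_q^+$.

After $t_m^*$, suppose that all unmatched blocks satisfy $\|z-z(0)\|\le2d^{-\epsilon/2}$ up to some time not exceeding $t_{\rm end}$. Then Lemma A.5 applies with $S=[m]$ and $D=2R\alpha^L$. Here $\mathcal W_S=\mathcal A$ and $\mathcal G_S=0$. So the distance that an unmatched $z$ has moved since $t_m^*$ is at most
$$C\int\|\mathcal G\|_{\rm op}\,ds\le\frac Cd+CdR\alpha^L\cdot\alpha^{L-2}t_{\rm end}\le\frac{C}{d}.$$
By continuity, the supposition holds up to $t_{\rm end}$. Lemma A.5 then gives the error bound in (ii).

By Lemma A.4(a), a block with $\|z-z(0)\|\le2d^{-\epsilon/2}$ has norm $(1+O(d^{-\epsilon/2}))\alpha^L$. This proves the rest of (ii) and the first half of (i).

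Block $r_q$ is attached to $j_q$ and obeys (10) on all of $[t_q^*,t_{\rm end}]$. So $|\rho^L-\lambda_{j_q}|\le d^{-1/2}$ from time $t_q^*+t_{\rm fit}$ onwards. This proves the second half of (i).

**Proof of (iii).** Fix the instance, and let $\Phi$ be the loss as a function of all the weights $\theta$. It is a nonnegative polynomial. The points $\theta(t_m^+)$ lie in a bounded set that does not depend on $\alpha$. Let $\mathcal K$ be the closed $1$-neighborhood of that set.

The gradient inequality of Łojasiewicz (1963) states that near each zero of $\Phi$ we have $\|\nabla\Phi\|\ge c'\Phi^\vartheta$, for some $c'>0$ and $\vartheta\in(0,1)$. By compactness, a single such inequality holds on $\mathcal K\cap\{\Phi\le\Phi_0\}$ for some $\Phi_0>0$. On this set, while $\Phi>0$,
$$-\frac d{dt}\Phi^{1-\vartheta}\ge(1-\vartheta)\,c'\,\|\dot\theta\| .$$
By (ii), $\Phi(\theta(t_m^+))\le C'\alpha^{2L}$, where $C'$ depends on the instance. So for small $\alpha$, the trajectory after $t_m^+$ stays in $\mathcal K$ and has length at most $C''\alpha^{2L(1-\vartheta)}$. It therefore converges to a critical point, and the gradient inequality forces $\Phi=0$ there.

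This length tends to zero with $\alpha$, and the blocks are Lipschitz functions on $\mathcal K$. Together with (ii), this proves the stated limit. ∎
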